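\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\contrary}[1]{\overline{#1}}
\newcommand{\lit}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\asm}{\mathcal{A}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Ps}{\mathit{Ps}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\val}{\mathit{val}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\prf}{\mathit{pref}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

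\title{Splitting Flat Assumption-Based Argumentation Frameworks\\ along Arbitrary Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting computes the extensions of an assumption-based argumentation framework (ABAF) from those of a bottom part and a top part. Buraglio, Dvo\v{r}\'ak and Woltran give such a method for a bottom that is independent of the top. Under stable semantics only, they also let the bottom use assumptions of the top (quasi-splitting). For finite flat ABAFs, we remove the restrictions on how the parts depend on each other, under stable, admissible, complete, preferred and grounded semantics, and we add semi-stable semantics. If the bottom uses $k$ sentences of the top, it suffices to try $3^k$ hypotheses and check each outcome by forward chaining. Preferred and semi-stable semantics need a final maximality filter, applied to at most $2^k$ candidates per preferred extension. For quasi-splittings, we replace both global steps by local tests and determine how many bits the two parts must share. With $m$ sentences crossing the cut, at least one in each direction, this number is $m$ for stable semantics, $m\log_2 3$ for admissible and complete semantics, and $\Theta(3^m/\sqrt m)$ for preferred and semi-stable semantics. We also give a tight bound for grounded semantics. The lower bounds use no complexity-theoretic assumptions.
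\end{abstract}

\section{Introduction}

Assumption-Based Argumentation (ABA)~\cite{BDKT97,CFST18} describes a debate by inference rules and defeasible assumptions. Its semantics select sets of assumptions that can be held together. Most of the associated reasoning problems are intractable~\cite{CHT21}, so it is desirable to run a solver on parts of a knowledge base instead of the whole.

\emph{Splitting} serves this purpose. It originates in logic programming~\cite{LT94} and was brought to Dung's argumentation frameworks (AFs)~\cite{Dung95} by Baumann~\cite{Bau11}. One solves a bottom part, simplifies the top part according to the solution, and solves the top. In its basic form, the method requires that nothing in the bottom depends on the top. \emph{Parametrised splitting}~\cite{BBDW12} tolerates $k$ such dependencies under stable semantics.

Buraglio, Dvo\v{r}\'ak and Woltran~\cite{BDW26} recently developed both forms for flat ABA frameworks (ABAFs), without instantiating an argument graph. Their splitting theorem concerns stable, admissible, complete, preferred and grounded semantics, and needs an independent bottom. Their parametrised theorem concerns \emph{quasi-splittings}, where the bottom may use assumptions of the top but no derived sentences, and is confined to stable semantics. Under the other four semantics, a single backward dependency therefore blocks the method.

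We show that every cut of a finite flat ABAF can be used under all of these semantics. For quasi-splittings we also determine how much information the parts have to exchange. Our contributions are the following.
\begin{itemize}
\item We define a three-valued reduct that applies to both sides of a cut (Section~\ref{sec:reduct}). It also repairs a defect in the modification of~\cite{BDW26}, which can produce non-admissible sets.
\item We prove a splitting theorem for arbitrary cuts (Section~\ref{sec:main}). With $k$ backward dependencies it uses $3^k$ hypotheses and a linear-time check. Preferred and semi-stable extensions are filtered from a list that is at most $2^k$ times as long as the list of preferred extensions, and this factor is attained. The grounded extension takes at most $k+1$ rounds.
\item For quasi-splittings, we give exact tests that inspect each part separately and compare only valuations of the sentences crossing the cut (Section~\ref{sec:param}).
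\item We show that these tests exchange an optimal number of bits, up to a constant factor, among all splitting schemes (Section~\ref{sec:cost}). Under preferred semantics, one backward dependency raises this number from linear to exponential in the number of crossing sentences. Under semi-stable semantics it is exponential even for an independent bottom.
\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\paragraph{Assumption-Based Argumentation}
We use the standard notions~\cite{BDKT97,CFST18}, expressed through closure operators.

\begin{definition}
An ABAF $D=(\lit,\rules,\asm,\contrary{\phantom{a}})$ consists of a finite set $\lit$ of sentences, a set $\rules$ of rules $r$ with $head(r)\in\lit$ and $body(r)\subseteq\lit$, a set $\asm\subseteq\lit$ of assumptions, and a contrary $\contrary a\in\lit$ for each $a\in\asm$. It is \emph{flat} if no assumption is the head of a rule.
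\end{definition}

All ABAFs are flat except in Proposition~\ref{prop:nonflat}. For $X\subseteq\asm$, let $\Th_D(X)$ be the least superset of $X$ closed under $\rules$. For $E\subseteq\asm$, put
\[
E^+=\{a\in\asm\mid\contrary a\in\Th_D(E)\},\qquad
\Ps_D(E)=\Th_D(\asm\setminus E^+),\qquad
\Gamma_D(E)=\{a\in\asm\mid\contrary a\notin\Ps_D(E)\}.
\]
The set $E$ \emph{attacks} the members of $E^+$, and its \emph{range} is $E\cup E^+$. The \emph{possible} sentences $\Ps_D(E)$ are those with a derivation that $E$ does not attack. Hence $\Gamma_D(E)$ is the set of assumptions that $E$ defends.

\begin{definition}
A set $E\subseteq\asm$ is \emph{conflict-free} if $E\cap E^+=\emptyset$. A conflict-free set $E$ is \emph{admissible} ($\adm$) if $E\subseteq\Gamma_D(E)$, \emph{complete} ($\com$) if $E=\Gamma_D(E)$, and \emph{stable} ($\stb$) if its range is $\asm$. The \emph{preferred} ($\prf$) extensions are the $\subseteq$-maximal admissible sets. The \emph{semi-stable} ($\sem$) extensions are the admissible sets with $\subseteq$-maximal range. The \emph{grounded} ($\grd$) extension is the least complete set. We write $\sigma(D)$ for the set of extensions under $\sigma$.
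\end{definition}

We use the following standard facts. The operator $\Gamma_D$ is monotone, and its least fixpoint is the grounded extension. Stable and preferred extensions are complete. A conflict-free union of admissible sets is admissible. If $E\subsetneq F$ are both admissible, then $F$ has a strictly larger range, so $\sem(D)\subseteq\prf(D)$.

\paragraph{Valuations}
A \emph{valuation} on a set $P$ is a map $g:P\to\{\vt,\vu,\vf\}$. It is determined by the sets $g^\vt=g^{-1}(\vt)$ and $g^\vp=g^{-1}(\{\vt,\vu\})$. We write $g\le g'$ if $g'$ agrees with $g$ wherever $g$ is not $\vu$. Equivalently, $g^\vt\subseteq g'^\vt$ and $g'^\vp\subseteq g^\vp$.

For conflict-free $E$ we have $\Th_D(E)\subseteq\Ps_D(E)$. We let $\val_D(E)$ be the valuation $g$ on $\lit$ with $g^\vt=\Th_D(E)$ and $g^\vp=\Ps_D(E)$. By the definitions,
\begin{equation}\label{eq:mono}
\val_D(E)\le\val_D(F)\quad\text{for all conflict-free sets }E\subseteq F.
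\end{equation}

\paragraph{Splitting of ABAFs}
The following notion includes both kinds of splitting in~\cite{BDW26}.

\begin{definition}
A \emph{cut} of $D$ is a set $S\subseteq\lit$ such that $a\in S$ iff $\contrary a\in S$, for all $a\in\asm$. Put $\lit_1=S$, $\lit_2=\lit\setminus S$, $\asm_i=\asm\cap\lit_i$ and $\rules_i=\{r\in\rules\mid head(r)\in\lit_i\}$. Part~1 is the \emph{bottom} and part~2 is the \emph{top}. The set $V$ of \emph{backward links} consists of the sentences of $\lit_2$ that occur in bodies of $\rules_1$. The set $W$ of \emph{forward links} consists of the sentences of $\lit_1$ that occur in bodies of $\rules_2$. We write $I=V\cup W$, $k=|V|$, $n=|W|$ and $m=n+k$.
\end{definition}

The bottom has \emph{inputs} $V$ and \emph{outputs} $W$, and the top has inputs $W$ and outputs $V$. We write a valuation on $I$ as $g=(h,w)$, where $h=g|_V$ and $w=g|_W$.

The \emph{splitting sets} of~\cite{BDW26} are the cuts with $V=\emptyset$, and the \emph{quasi-splittings} are the cuts with $V\subseteq\asm$.\footnote{The parameter in~\cite{BDW26} omits backward links whose contrary heads no rule. When contraries are not themselves assumptions, such contraries and their assumptions can be moved into $S$. After this, the two parameters agree.} An AF, possibly with collective attacks, is an ABAF whose rule bodies consist of assumptions. Every partition of its arguments is thus a quasi-splitting.

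\section{Reducts for Arbitrary Cuts}\label{sec:reduct}

Fix an ABAF $D$ and a cut. A part can be solved on its own once values for its inputs are given. As in~\cite{BDW26}, we represent undecided inputs by a self-attacking assumption.

\begin{definition}[Reduct]
Let $e$ be a valuation on the inputs of part $i$. The ABAF $D_i[e]$ is obtained from $\lit_i$, $\rules_i$ and $\asm_i$ as follows.
\begin{itemize}
\item Delete every rule whose body contains an input of value $\vf$.
\item In the other rules, delete the inputs of value $\vt$ and replace those of value $\vu$ by a fresh sentence $x_i$.
\item If $e$ takes the value $\vu$, add $x_i$ as an assumption, with a fresh contrary and the rule $\contrary{x_i}\gets x_i$.
\end{itemize}
The \emph{output valuation} of a conflict-free set $E_i$ of $D_i[e]$ is the restriction of $\val_{D_i[e]}(E_i)$ to the outputs of part $i$. For $g=(h,w)$, we put $D_1[g]=D_1[h]$ and $D_2[g]=D_2[w]$, and $D[g]$ is their disjoint union.
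\end{definition}

For $k=0$, this differs from~\cite{BDW26} in which sentences count as undecided. The difference matters.

\begin{example}\label{ex:bug}
Let $\asm=\{a,b,c,y\}$ and $S=\{a,\contrary a,b,\contrary b,c,\contrary c,p\}$, with the rules
\[
\contrary c\gets a\qquad \contrary b\gets b\qquad p\gets b\qquad p\gets c\qquad \contrary y\gets p.
\]
The only complete extension of the bottom is $\{a\}$. In~\cite{BDW26}, the sentence $p$ is classed as incompatible, because it follows from the defeated assumption $c$. Definitions~12 and~14 of that paper then discard $\contrary y\gets p$, and $\{y\}$ becomes the only complete extension of the top. However, $\{a,y\}$ is not admissible, since it does not attack its attacker $\{b\}$. Theorem~3 of~\cite{BDW26} therefore needs a correction for $\adm$, $\com$, $\prf$ and $\grd$. In our reduct, $p$ has value $\vu$ and the rule survives as $\contrary y\gets x_2$.
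\end{example}

We now compare $D[g]$ with $D$. Since the union is disjoint, under each of our semantics the extensions of $D[g]$ are exactly the unions of an extension of $D_1[g]$ and an extension of $D_2[g]$. The assumptions $x_i$ belong to no conflict-free set, and no subset of $\asm$ attacks or defends them. We omit them and their contraries from theories and valuations.

For $X\subseteq\asm$ and $Y\subseteq I$, let $\Cn(X,Y)$ be the least set $C\supseteq X$ such that, for $i\in\{1,2\}$ and $r\in\rules_i$,
\[
body(r)\cap\lit_i\subseteq C\ \text{ and }\ body(r)\setminus\lit_i\subseteq Y\quad\text{imply}\quad head(r)\in C .
\]
This operator is monotone in both arguments. It is also \emph{local}: $\Cn(X,Y)\cap\lit_i$ depends only on $X\cap\asm_i$ and on which inputs of part $i$ lie in $Y$. For $E\subseteq\asm$, let $N_g(E)$ be the set of members of $\asm$ that $E$ does not attack in $D[g]$. By construction,
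\begin{equation}\label{eq:reduct}
\Th_{D[g]}(E)=\Cn(E,g^\vt),\qquad \Ps_{D[g]}(E)=\Cn(N_g(E),g^\vp).
\end{equation}

\begin{lemma}\label{lem:cn}
Let $X\subseteq\asm$ and $Y\subseteq I$.
\begin{enumerate}
\item If $Y\subseteq\Th_D(X)$, then $\Cn(X,Y)\subseteq\Th_D(X)$.
\item If $\Th_D(X)\cap I\subseteq Y$ or $\Cn(X,Y)\cap I\subseteq Y$, then $\Th_D(X)\subseteq\Cn(X,Y)$.
\item If $V\subseteq\asm$ and $Y\subseteq\Cn(X,Y)$, then $Y\subseteq\Th_D(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) The set $\Th_D(X)$ satisfies the closure condition that defines $\Cn(X,Y)$.

(2.) Let $C=\Th_D(X)\cap\Cn(X,Y)$. In either case $C\cap I\subseteq Y$. So a rule with body in $C$ has its head in both sets. Thus $C$ contains $X$ and is closed under $\rules$, which gives $\Th_D(X)\subseteq C$.

(3.) By flatness, $Y\cap V\subseteq\Cn(X,Y)\cap\asm=X$. By locality, $Y\cap W\subseteq\Cn(X,Y\cap V)$. The latter set lies in $\Th_D(X)$ by~(1.).
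\end{proof}

The first two items give
\begin{equation}\label{eq:exact}
\Th_D(X)=\Cn(X,\Th_D(X)\cap I).
\end{equation}

The next lemma moves admissible sets from one reduct to another, and back to $D$.

\begin{lemma}\label{lem:lift}
Let $g$ and $g'$ be valuations on $I$, and let $F\subseteq\asm$.
\begin{enumerate}
\item If $g\le g'$, then $\Gamma_{D[g]}(F)\subseteq\Gamma_{D[g']}(F)$. If also $F\in\adm(D[g])$, then $F\in\adm(D[g'])$ and $\val_{D[g]}(F)\le\val_{D[g']}(F)$.
\item Suppose that $F\in\adm(D[g])$, $g^\vt\subseteq\Th_D(F)$ and $\Th_D(N_g(F))\cap I\subseteq g^\vp$. Then $F\in\adm(D)$ and $\Th_{D[g]}(F)\subseteq\Th_D(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) By~\eqref{eq:reduct}, $\Th_{D[g]}(F)\subseteq\Th_{D[g']}(F)$. Hence $N_{g'}(F)\subseteq N_g(F)$ and $\Ps_{D[g']}(F)\subseteq\Ps_{D[g]}(F)$. This gives all claims except that $F$ stays conflict-free. If $F\in\adm(D[g])$, then $F\subseteq N_g(F)$. Together with $g'^\vt\subseteq g^\vp$, this yields $\Th_{D[g']}(F)\subseteq\Ps_{D[g]}(F)$. The latter set contains no contrary of a member of $F$.

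(2.) Lemma~\ref{lem:cn}(1) gives $\Th_{D[g]}(F)\subseteq\Th_D(F)$. So $\asm\setminus F^+\subseteq N_g(F)$, where $F^+$ is taken in $D$. Also $F\subseteq N_g(F)$. Hence both $\Th_D(F)$ and $\Ps_D(F)$ lie in $\Th_D(N_g(F))$. By Lemma~\ref{lem:cn}(2), this set lies in $\Ps_{D[g]}(F)$, which contains no contrary of a member of $F$. So $F$ is conflict-free and defends itself in $D$.
\end{proof}

Item~1 also applies to each part separately, because $D[g]$ is a disjoint union.

We say that $E\subseteq\asm$ \emph{confirms} a valuation $e$ on $P\subseteq\lit$ if $e^\vt=\Th_D(E)\cap P$ and $e^\vp=\Ps_D(E)\cap P$. For conflict-free $E$, this means $e=\val_D(E)|_P$.

\begin{proposition}\label{prop:transfer}
Let $E\subseteq\asm$ confirm the valuation $g$ on $I$. Then $\Th_{D[g]}(E)=\Th_D(E)$ and $\Ps_{D[g]}(E)=\Ps_D(E)$. Moreover:
\begin{enumerate}
\item For $\sigma\in\{\stb,\adm,\com\}$, we have $E\in\sigma(D)$ iff $E\in\sigma(D[g])$.
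\item For $\sigma\in\{\prf,\grd\}$, if $E\in\sigma(D)$ then $E\in\sigma(D[g])$.
\end{enumerate}
\end{proposition}
\begin{proof}
Equations~\eqref{eq:reduct} and~\eqref{eq:exact} with $X=E$ give the first equality. Hence $N_g(E)=\asm\setminus E^+$. Taking this set as $X$ gives the second equality.

(1.) The two equalities settle $\adm$ and $\com$. They also show that $E$ is stable in $D$ if it is stable in $D[g]$. If $E$ is stable in $D$, then $\Ps_D(E)=\Th_D(E)$, so $g$ avoids $\vu$. Thus $D[g]$ has no additional assumption, and $E$ is stable there.

(2.) \textbf{(preferred).} By~(1.), $E\in\adm(D[g])$. Let $F\supseteq E$ be admissible in $D[g]$. Then $g^\vt\subseteq\Th_D(E)\subseteq\Th_D(F)$. Since $N_g(F)\subseteq N_g(E)=\asm\setminus E^+$, we also have $\Th_D(N_g(F))\cap I\subseteq\Ps_D(E)\cap I=g^\vp$. Lemma~\ref{lem:lift}(2) gives $F\in\adm(D)$, so $F=E$.

\textbf{(grounded).} By~(1.), $E$ is complete in $D[g]$, so it contains the grounded extension $G$ of $D[g]$. Thus $G$ is conflict-free in $D$ and confirms $g'=\val_D(G)|_I$. By~\eqref{eq:mono}, $g'\le g$. The equalities above, applied to $G$ and $g'$, and Lemma~\ref{lem:lift}(1) give
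\[
\Gamma_D(G)=\Gamma_{D[g']}(G)\subseteq\Gamma_{D[g]}(G)=G.
\]
So the least fixpoint $E$ of $\Gamma_D$ is contained in $G$.
\end{proof}

\section{Splitting along Arbitrary Cuts}\label{sec:main}

The procedure guesses values for the backward links only. It then solves the bottom, passes the values of the forward links to the top, solves the top, and checks the guess.

\begin{definition}[Run]
A \emph{$\sigma$-run} is a triple $(h,E_1,E_2)$ such that $h$ is a valuation on $V$, $E_1\in\sigma(D_1[h])$ and $E_2\in\sigma(D_2[w])$, where $w$ is the output valuation of $E_1$. We call $h$ the \emph{hypothesis}, $(h,w)$ the \emph{valuation} and $E_1\cup E_2$ the \emph{result} of the run. The run is \emph{confirmed} if its result confirms $h$.
\end{definition}

Confirmation takes two passes of forward chaining in $D$. It needs linear time and no search.

\begin{example}\label{ex:run}
Let $\asm=\{a,b,c\}$ and $S=\{a,\contrary a,c,\contrary c,p\}$, with
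\[
\rules_1=\{\contrary a\gets a,\ \ \contrary a\gets q,\ \ \contrary c\gets a,\ \ p\gets q\},\qquad
\rules_2=\{\contrary b\gets a,\ \ q\gets b,\ \ q\gets p\}.
\]
Here $V=\{q\}$ and $W=\{a,p\}$, so the cut is not a quasi-splitting. There are three preferred runs:
\[
\begin{array}{c|c|cc|c|c}
h(q)&E_1&w(a)&w(p)&E_2&\text{confirmed}\\\hline
\vt&\{c\}&\vf&\vt&\{b\}&\text{yes}\\
\vu&\emptyset&\vu&\vu&\emptyset&\text{yes}\\
\vf&\emptyset&\vu&\vf&\emptyset&\text{no}
\end{array}
\]
Both confirmed results are complete. The larger one, $\{b,c\}$, is the only preferred extension of $D$.
\end{example}

\begin{lemma}\label{lem:confirm}
The result of a confirmed run confirms the valuation of that run.
\end{lemma}
\begin{proof}
Let $E$ be the result and $g=(h,w)$ the valuation. By~\eqref{eq:exact} and locality, $\Th_D(X)$ and $\Cn(X,Y)$ agree on $\lit_1$ whenever $\Th_D(X)\cap V=Y\cap V$.

Taking $X=E$ and $Y=g^\vt$ shows that $\Th_D(E)$ and $\Th_{D[g]}(E)$ agree on $\lit_1$. Hence $\asm\setminus E^+$ and $N_g(E)$ agree on $\asm_1$. Now take $X=\asm\setminus E^+$ and $Y=g^\vp$. Using locality again, $\Ps_D(E)$ and $\Ps_{D[g]}(E)$ agree on $\lit_1$. Since $W\subseteq\lit_1$ and $w$ is the output valuation of the bottom, $E$ confirms $w$.
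\end{proof}

We can now state the splitting theorem. Each hypothesis $h$ has exactly one grounded run, whose result we denote by $G(h)$.

\begin{theorem}\label{thm:main}
Let $D$ be a finite flat ABAF, let $S$ be any cut of $D$ with $k$ backward links, and let $\sigma\in\{\stb,\adm,\com,\prf,\grd\}$.
\begin{enumerate}
\item If $(h,E_1,E_2)$ is a confirmed $\sigma$-run, then $E_1\cup E_2\in\sigma(D)$ for $\sigma\in\{\stb,\adm,\com\}$, and $E_1\cup E_2\in\com(D)$ for $\sigma\in\{\prf,\grd\}$.
\item If $E\in\sigma(D)$, then $(\val_D(E)|_V,\,E\cap\asm_1,\,E\cap\asm_2)$ is a confirmed $\sigma$-run.
\item Let $\mathcal C$ be the set of results of confirmed preferred runs. Then $\prf(D)$ consists of the $\subseteq$-maximal members of $\mathcal C$, and $\sem(D)$ of the members with $\subseteq$-maximal range. Each preferred extension contains at most $2^k$ members of $\mathcal C$. In particular, $|\mathcal C|\le 2^k\,|\prf(D)|$.
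\item Let $h_0$ be constantly $\vu$, and let $h_{i+1}=\val_D(G(h_i))|_V$. This sequence is well defined, and $h_{j+1}=h_j$ for some $j\le k$. For such $j$, the set $G(h_j)$ is the grounded extension of $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1.) Let $g$ be the valuation and $E$ the result of the run. Then $E\in\sigma(D[g])$, and $E$ confirms $g$ by Lemma~\ref{lem:confirm}. Apply Proposition~\ref{prop:transfer}(1), recalling that preferred and grounded extensions are complete.

(2.) Let $g=(h,w)=\val_D(E)|_I$. By Proposition~\ref{prop:transfer}, $E\in\sigma(D[g])$ and $\val_{D[g]}(E)=\val_D(E)$. So $E\cap\asm_1$ belongs to $\sigma(D_1[h])$ and has output valuation $w$, and $E\cap\asm_2\in\sigma(D_2[w])$. The set $E$ confirms $h$ by the choice of $h$.

(3.) By~(1.) and~(2.), $\sem(D)\subseteq\prf(D)\subseteq\mathcal C\subseteq\adm(D)$. Every admissible set lies in a preferred extension, and its range lies in the range of a semi-stable extension. This gives both characterisations.

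Now fix $F\in\prf(D)$. By~\eqref{eq:mono}, a confirmed run whose result lies in $F$ has a hypothesis $h\le\val_D(F)|_V$. There are at most $2^k$ such hypotheses. It remains to show that two confirmed preferred runs $(h,E_1,E_2)$ and $(h,E_1',E_2')$ with results in $F$ coincide.

Let $g$ be the valuation of the first run. Lemma~\ref{lem:confirm} gives $g^\vt\subseteq\Th_D(F)$. By Lemma~\ref{lem:cn}(1), $F$ is then conflict-free in $D[g]$. So $E_1\cup E_1'$ is conflict-free in $D_1[h]$, and hence admissible. Both sets are preferred there, so $E_1=E_1'$. The second run therefore also has valuation $g$. The same argument in $D_2[g]$ gives $E_2=E_2'$.

(4.) Let $h\le h'$. By Lemma~\ref{lem:lift}(1), the grounded extension of $D_1[h]$ is contained in that of $D_1[h']$. By the same lemma and~\eqref{eq:mono}, their output valuations satisfy $w\le w'$. The argument can be repeated in the top. Thus the result and both output valuations of a grounded run are monotone in the hypothesis.

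Let $G$ be the grounded extension of $D$, and let $h^*=\val_D(G)|_V$. By~(2.), $G(h^*)=G$. For $h\le h^*$ we get $G(h)\subseteq G$, so $G(h)$ is conflict-free in $D$. By~\eqref{eq:mono}, the map $h\mapsto\val_D(G(h))|_V$ is monotone on $\{h\mid h\le h^*\}$ and sends this set into itself. Hence $h_0\le h_1\le\dots\le h^*$.

Each strict step decides another backward link, so $h_{j+1}=h_j$ for some $j\le k$. The run for $h_j$ is then confirmed. By~(1.), $G(h_j)$ is complete. Since it is contained in $G$, it equals $G$.
\end{proof}

The factor $2^k$ is attained by $k$ disjoint copies of Example~\ref{ex:run}. Under stable semantics, only the $2^k$ hypotheses that avoid $\vu$ have runs. None of these bounds depends on the number of forward links.

For $k=0$ we obtain the splitting theorem of~\cite{BDW26}, with the corrected reduct.

\begin{corollary}\label{cor:proper}
If $k=0$ and $\sigma\in\{\stb,\adm,\com,\prf,\grd\}$, then $\sigma(D)$ is exactly the set of results of $\sigma$-runs.
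\end{corollary}
\begin{proof}
Every run is confirmed, which settles $\stb$, $\adm$ and $\com$. There is only one grounded run, so item~2 settles $\grd$. By items~2 and~3, the only member of $\mathcal C$ inside a preferred extension is that extension itself. Hence $\mathcal C=\prf(D)$.
\end{proof}

\section{Parametrised Splitting with Local Tests}\label{sec:param}

Theorem~\ref{thm:main} confines the search to the parts, but confirmation and the maximality filter still involve the whole framework. For quasi-splittings, both can be replaced by comparisons of valuations on the links.

\begin{proposition}\label{prop:local}
Let $S$ be a quasi-splitting. A run $(h,E_1,E_2)$ is confirmed iff the output valuation of $E_2$ is $h$.
\end{proposition}
\begin{proof}
Let $g$ be the valuation and $E$ the result of the run. The ``only if'' direction follows from Lemma~\ref{lem:confirm} and Proposition~\ref{prop:transfer}.

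Conversely, suppose that the output valuation of $E_2$ is $h$. Then $g=\val_{D[g]}(E)|_I$, that is,
\[
g^\vt=\Cn(E,g^\vt)\cap I,\qquad g^\vp=\Cn(N_g(E),g^\vp)\cap I.
\]
By the three items of Lemma~\ref{lem:cn}, $Y=\Cn(X,Y)\cap I$ implies $\Cn(X,Y)=\Th_D(X)$. The first equation thus gives $\Cn(E,g^\vt)=\Th_D(E)$, and so $N_g(E)=\asm\setminus E^+$. The second then gives $\Cn(N_g(E),g^\vp)=\Ps_D(E)$. Hence $E$ confirms $g$.
\end{proof}

This test fails for general cuts. In Example~\ref{ex:run}, take the admissible run with $h(q)=\vt$, $E_1=\{c\}$ and $E_2=\emptyset$. The top returns $\vt$ for $q$, because $p$ and $q$ derive each other across the cut. Yet $\{c\}$ is not admissible in $D$.

We turn to maximality. Each part may be unable to improve alone while both can improve together. We therefore record the valuations on which a part could take part in such an improvement. Fix $\sigma\in\{\prf,\sem\}$. For a set $F$ of assumptions of an ABAF $D'$, let $\kappa_{D'}(F)$ be $F$ if $\sigma=\prf$, and the range of $F$ in $D'$ if $\sigma=\sem$.

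\begin{definition}[Offer]
Let $(h,E_1,E_2)$ be a run with valuation $g$. Part $i$ \emph{offers} a valuation $q$ on $I$ if there is a set $F_i\in\adm(D_i[q])$ such that
\begin{itemize}
\item the output valuation of $F_i$ is $\ge$ the restriction of $q$ to the outputs of part $i$, and
\item $\kappa_{D_i[q]}(F_i)\supseteq\kappa_{D_i[g]}(E_i)$.
\end{itemize}
The offer is \emph{strict} if $F_i$ can be chosen so that this inclusion is proper.
\end{definition}

The offers of part $i$ depend only on that part, on $g$ and on $E_i$.

\begin{theorem}\label{thm:offers}
Let $S$ be a quasi-splitting of a finite flat ABAF $D$, and let $\sigma\in\{\prf,\sem\}$. Then $E\in\sigma(D)$ iff $E$ is the result of a preferred run $(h,E_1,E_2)$ such that
\begin{enumerate}
\item the output valuation of $E_2$ is $h$, and
\item no valuation is offered by one part and strictly offered by the other.
\end{enumerate}
\end{theorem}
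\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:local}, every member of $\sigma(D)$ is the result of a preferred run satisfying condition~1, and all such results are admissible. Fix such a run, with valuation $g$ and result $E$. By Lemma~\ref{lem:confirm} and Proposition~\ref{prop:transfer}, $\kappa_{D[g]}(E)=\kappa_D(E)$. We show that condition~2 fails iff some $F\in\adm(D)$ satisfies $\kappa_D(F)\supsetneq\kappa_D(E)$.

Given such an $F$, let $q=\val_D(F)|_I$. By Proposition~\ref{prop:transfer}, $F$ is admissible in $D[q]$, with the same valuation and range as in $D$. The sets $F\cap\asm_i$ show that both parts offer $q$, at least one of them strictly.

Conversely, let $F_1$ and $F_2$ witness offers of $q$, one of them with a proper inclusion. Then $F=F_1\cup F_2$ is admissible in $D[q]$, and $q\le\val_{D[q]}(F)|_I$. The latter means
\[
q^\vt\subseteq\Cn(F,q^\vt),\qquad \Cn(N_q(F),q^\vp)\cap I\subseteq q^\vp .
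\]
The first inclusion and Lemma~\ref{lem:cn}(3) give $q^\vt\subseteq\Th_D(F)$. The second and Lemma~\ref{lem:cn}(2) give $\Th_D(N_q(F))\cap I\subseteq q^\vp$. By Lemma~\ref{lem:lift}(2), $F\in\adm(D)$ and $\kappa_D(F)\supseteq\kappa_{D[q]}(F)\supsetneq\kappa_D(E)$.
\end{proof}

Offers have a monotone structure that we use below. Define a partial order on the valuations on $I$ by
\[
q\preceq r\quad\text{iff}\quad q|_V\le r|_V\ \text{ and }\ r|_W\le q|_W .
\]
Moving up in this order gives the bottom more information and demands less from it. By Lemma~\ref{lem:lift}(1), the offers of the bottom form an upward closed set under $\preceq$, and so do its strict offers.

\section{The Cost of Splitting}\label{sec:cost}

A set of offers is much larger than a single valuation. We now show that no other choice of reducts or modifications avoids this growth.

Fix disjoint sets $V$ and $W$ of sizes $k$ and $n$. Consider all finite flat ABAFs with a quasi-splitting whose backward and forward links are $V$ and $W$. We write $B\oplus T$ for such a framework with bottom $B$ and top $T$.

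\begin{definition}[Scheme]
A \emph{$\sigma$-scheme} consists of a finite set $M$ of messages and two maps $\beta$ and $\tau$. For $\mu\in M$, the values $\beta(B,\mu)$ and $\tau(T,\mu)$ are families of sets of assumptions of $B$ and of $T$, respectively. For all $B\oplus T$, we require
\[
\sigma(B\oplus T)=\bigcup_{\mu\in M}\{E_1\cup E_2\mid E_1\in\beta(B,\mu),\ E_2\in\tau(T,\mu)\}.
\]
The \emph{cost} of the scheme is $\log_2|M|$. We write $c_\sigma(n,k)$ for the least cost of a $\sigma$-scheme.
\end{definition}

The maps $\beta$ and $\tau$ are unrestricted. The only requirement is that each sees its own part and the message. A message may contain guesses, a gadget to be added to the other part, or the transcript of a dialogue.

\begin{theorem}\label{thm:cost}
Let $n\ge1$, $k\ge0$, $m=n+k$ and $\ell=\min(n,k)$. For quasi-splittings of finite flat ABAFs, the following hold, with absolute implied constants.
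\begin{enumerate}
\item $c_\stb(n,k)=m$ and $c_\adm(n,k)=c_\com(n,k)=m\log_23$. Also $c_\prf(n,0)=c_\grd(n,0)=n\log_23$.
\item If $k\ge1$, then $c_\grd(n,k)=\Theta(m\log(\ell+1))$.
\item If $k\ge1$, then $c_\prf(n,k)=\Theta(3^m/\sqrt m)$.
\item For all $k\ge0$, $c_\sem(n,k)=\Theta(3^m/\sqrt m)$.
\end{enumerate}
The lower bounds in items 2--4 hold already for AFs.
\end{theorem}

The lower bounds use the fooling set method of communication complexity~\cite{KN97}.

\begin{observation}\label{obs:fool}
Let $E_1^j\cup E_2^j\in\sigma(B_j\oplus T_j)$ for all $j\in J$, with $E_1^j$ in the bottom and $E_2^j$ in the top. Suppose that, for all $i\ne j$, we have $E_1^i\cup E_2^j\notin\sigma(B_i\oplus T_j)$ or $E_1^j\cup E_2^i\notin\sigma(B_j\oplus T_i)$. Then every $\sigma$-scheme has at least $|J|$ messages.
\end{observation}

Indeed, a message that produces the extensions for both $i$ and $j$ also produces both mixed unions.

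In the constructions for Theorem~\ref{thm:cost}, all links are assumptions and every assumption has its own fresh contrary. We say that $a$ \emph{attacks} $b$ for the rule $\contrary b\gets a$. For each of its inputs $c$, a part contains an assumption $c^-$ whose only attacker is $c$. We say that $a$ \emph{requires} $c$ if $c^-$ attacks $a$. A set that defends $a$ must then contain $c$.

We prove the exponential bounds for $k\ge1$ here. The other cases are in Appendix~\ref{app}.

\begin{proof}[Proof of items 3 and 4, except the lower bound for $k=0$]
\textbf{(upper bound).} A message consists of a valuation $(h,w)$ and two $\preceq$-upward closed sets $U$ and $U'$. The bottom returns those $E_1\in\prf(D_1[h])$ with output valuation $w$ for which its offers are $U$ and its strict offers are $U'$. The top returns those $E_2\in\prf(D_2[w])$ with output valuation $h$ for which it has no offer in $U'$ and no strict offer in $U$. By Theorem~\ref{thm:offers}, this is a $\sigma$-scheme.

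To count upward closed sets, group the valuations by their set of links of value $\vf$. A group with $d$ remaining links is a Boolean lattice of dimension $d$ under $\preceq$. Hansel~\cite{Han66} showed that this lattice has at most $3^{\binom{d}{\lfloor d/2\rfloor}}$ upward closed subsets. An upward closed set of valuations is determined by its intersections with the groups, and these are upward closed within the groups. So the base-3 logarithm of the number of upward closed sets is at most
\[
\sum_{d=0}^m\binom md\binom d{\lfloor d/2\rfloor}
\le\sum_{d=0}^m\binom md\frac{2^d}{\sqrt{d+1}}
\le\Bigl(3^m\sum_{d=0}^m\binom md\frac{2^d}{d+1}\Bigr)^{1/2}
\le 3^m\sqrt{\frac{3}{2(m+1)}} .
\]
The second step is the Cauchy--Schwarz inequality, and the sum under the root equals $(3^{m+1}-1)/(2(m+1))$. The cost is therefore $O(3^m/\sqrt m)$.

\textbf{(a large antichain).} Fix $c_0\in W$ and, if $k\ge1$, fix $v_0\in V$. Call these links \emph{triggers}. There are at least $3^{m-2}$ valuations that give the triggers the value $\vt$. For such a valuation $q$, put
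\[
\rho(q)=|\{c\in V\mid q(c)\ne\vu\}|-|\{c\in W\mid q(c)\ne\vu\}|.
\]
If $q\preceq r$ and $q\ne r$, then $\rho(q)<\rho(r)$. So each level set of $\rho$ is an antichain.

For uniformly random $q$, the variance of $\rho$ is at most $2m/9$. By Chebyshev's inequality, $\rho$ is within $\sqrt m$ of its mean with probability at least $7/9$. That interval contains at most $2\sqrt m+1$ integers. Hence some level set $Q$ has size $\Omega(3^m/\sqrt m)$.

\textbf{(lower bound for $k\ge1$).} For $X\subseteq Q$, we build a bottom $B_X$ and a top $T_X$ by the same recipe. The part contains its outputs $b$, the assumptions $c^-$ for its inputs $c$, a \emph{blocker} $y_b$ for each output, and a \emph{selector} $s_q$ for each $q\in X$. In the top, we write $s'_q$ for the selectors. Apart from the attacks of $c$ on $c^-$, the attacks are as follows.
\begin{itemize}
\item Distinct selectors of the part attack each other.
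\item The blocker $y_b$ attacks itself and $b$.
\item For an output $b$, the selector $s_q$ attacks $y_b$ if $q(b)=\vt$, and attacks $b$ if $q(b)=\vf$.
\item For an input $c$, the selector $s_q$ requires $c$ if $q(c)=\vt$, and is attacked by $c$ if $q(c)=\vf$.
\end{itemize}
We claim that $B_X\oplus T_Y$ has a non-empty admissible set iff $X\cap Y\ne\emptyset$.

Let $q\in X\cap Y$. The set $F_q=\{s_q,s'_q\}\cup q^\vt$ is conflict-free. Its attackers are other selectors, links of value $\vf$, and the assumptions $y_c$ and $c^-$ for $c\in q^\vt$. Each such $c^-$ is attacked by $c$, and the other attackers are attacked by $s_q$ or $s'_q$. So $F_q$ is admissible.

Conversely, let $F$ be admissible. It contains no blocker and at most one selector of each part. Moreover:
\begin{quote}
$(*)$ If a link $b$ is in $F$, then $F$ contains a selector of the part owning $b$ whose valuation gives $b$ the value $\vt$. If $b\in F^+$, the same holds with the value $\vf$.
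\end{quote}
The first statement holds because $F$ must attack $y_b$. The second holds because $y_b\notin F$. Also, $c^-\in F$ implies $c\in F^+$. Hence a non-empty $F$ contains a selector. That selector requires the trigger owned by the other part. By $(*)$, $F$ thus contains some $s_q$ with $q\in X$ and some $s'_r$ with $r\in Y$.

Let $c\in V$. As $F$ defends $s_q$, the value $q(c)=\vt$ forces $c\in F$, and $q(c)=\vf$ forces $c\in F^+$. By $(*)$, $q|_V\le r|_V$. Symmetrically, $r|_W\le q|_W$. So $q\preceq r$, and $q=r$ because $Q$ is an antichain. This proves the claim.

Consequently, under both $\prf$ and $\sem$, the empty set is an extension of $B_X\oplus T_Y$ iff $X\cap Y=\emptyset$. Consider the frameworks $B_X\oplus T_{Q\setminus X}$ for $X\subseteq Q$. If $X\ne X'$, then $X$ meets $Q\setminus X'$ or $X'$ meets $Q\setminus X$. Observation~\ref{obs:fool} gives at least $2^{|Q|}$ messages.
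\end{proof}

The bottoms in this proof have at most $|Q|+2m$ assumptions. On this family, a scheme thus needs asymptotically one bit for each assumption of the largest bottom, although the number of links is only logarithmic in the size of that bottom and $k$ may be $1$.

Finally, flatness cannot be dropped from Corollary~\ref{cor:proper}. In a non-flat ABAF, a set $X\subseteq\asm$ is \emph{closed} if $\Th_D(X)\cap\asm=X$. Extensions must be closed, and defence is required only against closed attackers. Grounded extensions are the minimal complete ones.

\begin{proposition}\label{prop:nonflat}
Let $k=0$, $n\ge2$ and $\sigma\in\{\adm,\com,\prf,\grd\}$. If non-flat bottoms are allowed, every $\sigma$-scheme has cost at least $\binom n{\lfloor n/2\rfloor}$.
\end{proposition}

\section{Related Work}\label{sec:related}

The closest work is~\cite{BDW26}. We take from it the division of an ABAF by rule heads and the self-attacking assumption in the reduct. Guessing the status of backward links goes back to~\cite{BBDW12}. Berthold, Bl\"umel, Buraglio and Rapberger~\cite{BBBR26} split frameworks with collective attacks and supports, which represent non-flat ABAFs after instantiation. In their attack splittings, the crossing attacks all point into the second part, and some of their results for preferred and grounded semantics hold in one direction only. Their setting and ours are incomparable. Proposition~\ref{prop:nonflat} is consistent with their results, since they process an explicit list of crossing attacks. Splitting has also been studied for abstract dialectical frameworks~\cite{Lin14}.

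Baroni et al.~\cite{BBCGTV14} study arbitrary partitions of AFs in terms of labellings. They show that admissible, complete and stable semantics are fully decomposable. For grounded and preferred semantics, only the direction from the whole to the parts holds. For AFs, items~1 and~2 of Theorem~\ref{thm:main} and Proposition~\ref{prop:local} are extension-based counterparts of these results. In ABA, one must also handle derivations that cross the cut repeatedly or cyclically. The algorithm of Doutre, Lafages and Lagasquie-Schiex~\cite{DLL19} likewise solves clusters of an AF under boundary labellings and filters the combinations. To our knowledge, the bound in Theorem~\ref{thm:main}(3), Theorem~\ref{thm:offers} and the tight bounds in items 2--4 of Theorem~\ref{thm:cost} are new even for AFs. Giacomin, Baroni and Cerutti~\cite{GBC21} ask which kinds of local information make a semantics decomposable. Theorem~\ref{thm:cost} answers a quantitative version of that question for two parts.

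In logic programming, Vennekens, Gilis and Denecker~\cite{VGD06} treat one-directional splitting for three-valued fixpoint semantics. For stable models, the module theorem of Oikarinen and Janhunen~\cite{OJ08} permits mutual dependence without positive cycles between modules, and Ji et al.~\cite{JWHY15} split along arbitrary sets of atoms. The example after Proposition~\ref{prop:local} is the ABA form of the positive-cycle obstacle known from this work.

Offers adapt the idea of the certificates that Dvo\v{r}\'ak, Pichler and Woltran~\cite{DPW12} use to test maximality on tree decompositions. Lower bounds on running time in terms of treewidth and clique-width are known under the Exponential Time Hypothesis~\cite{FHM19,MHGF25}. Our lower bounds concern the information crossing a single cut and are unconditional.

\section{Conclusion and Future Work}\label{sec:conc}

We have shown that a finite flat ABAF can be split along any cut under stable, admissible, complete, preferred, grounded and semi-stable semantics. The reducts are flat and have at most one additional assumption and one additional rule each, so existing solvers can process them. The number of hypotheses and the bound on surplus preferred candidates depend only on the number of backward links. For quasi-splittings, the global checks can be replaced by local tests whose cost is optimal up to a constant factor.

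We have not determined the optimal cost for cuts whose backward links are derived sentences, and for non-flat ABAFs we have only a lower bound. It also remains to be tested how many of the $3^k$ hypotheses can be discarded early on practical instances.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:cost}, item 1]
\textbf{(upper bound).} A message is a valuation $(h,w)$. The bottom returns the sets in $\sigma(D_1[h])$ with output valuation $w$. The top returns the sets in $\sigma(D_2[w])$ with output valuation $h$. In the stated cases this is a $\sigma$-scheme, by Theorem~\ref{thm:main}, Proposition~\ref{prop:local} and Corollary~\ref{cor:proper}. It has $3^m$ messages. Under stable semantics, the $2^m$ messages that avoid $\vu$ suffice.

\textbf{(lower bound).} For a valuation $q$ on $I$, define $B_q$ and $T_q$ as follows. An output $b$ has no attacker if $q(b)=\vt$. It attacks itself if $q(b)=\vu$. Its contrary is a fact if $q(b)=\vf$. For each input $c$, the part contains $c^-$ and an assumption $c^\circ$ that requires $c$. Let
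\[
E^q=\{c,c^\circ\mid q(c)=\vt\}\cup\{c^-\mid q(c)=\vf\},
\]
and let $E_1^q$ and $E_2^q$ be its bottom and top parts. Then $E^q$ is the only complete extension of $B_q\oplus T_q$. It is stable if $q$ avoids $\vu$.

Suppose that $E_1^q\cup E_2^r$ is admissible in $B_q\oplus T_r$, and let $c\in V$. If $q(c)=\vt$, the set contains $c^\circ$ and hence $c$, so $r(c)=\vt$. If $q(c)=\vf$, the set contains $c^-$ and hence attacks $c$, so $r(c)=\vf$. Together with the symmetric argument for $W$, this gives $q\preceq r$. If both mixed unions are admissible, then $q=r$. Observation~\ref{obs:fool} gives $3^m$ messages for $\adm$, $\com$, $\prf$ and $\grd$, and $2^m$ for $\stb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}, item 2]
\textbf{(upper bound).} Let $h_0$ be constantly $\vu$. Let $w_i$ and $h_{i+1}$ be the output valuations of the bottom and the top in the grounded run for $h_i$. The proof of Theorem~\ref{thm:main}(4) shows that both depend monotonically on $h_i$. So the sequences $(h_i)$ and $(w_i)$ are ascending.

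Let $G$ be the grounded extension of the whole framework $D$, and let $h^*=\val_D(G)|_V$. By Theorem~\ref{thm:main}(2) and Proposition~\ref{prop:local}, the run for $h^*$ has result $G$, and its top has output valuation $h^*$. By induction, $h_i\le h^*$ and $G(h_i)\subseteq G$ for all $i$.

Let $j$ be least with $h_{j+1}=h_j$. The run for $h_j$ is confirmed by Proposition~\ref{prop:local}. Its result is therefore complete and equals $G$. Clearly $j\le k$. Moreover, $w_i=w_{i+1}$ for some $i\le n$, and then $h_{i+1}=h_{i+2}$. So $j\le n+1$, and hence $j\le\ell+1$.

As messages, take all sequences $h_0,w_0,\dots,h_j,w_j$ such that $j\le\ell+1$, $h_0$ is constantly $\vu$, and $(h_i)$ and $(w_i)$ ascend. The bottom checks that each $w_i$ is the output valuation of the grounded extension of $D_1[h_i]$. The top checks that each $h_{i+1}$ is the output valuation of the grounded extension of $D_2[w_i]$, reading $h_{j+1}$ as $h_j$. A part returns its last grounded extension if its checks succeed, and nothing otherwise. By the preceding paragraphs, this is a $\grd$-scheme.

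A message is determined by $j$ and by stating, for each link, whether it gets decided, in which round, and with which value. So there are at most $(\ell+2)(2\ell+5)^m$ messages.

\textbf{(lower bound).} Let $V=\{v_1,\dots,v_k\}$ and $\varphi:W\to\{0,\dots,k\}$. The parts $B_\varphi$ and $T_\varphi$ contain only their outputs and the assumptions $c^-$ for their inputs. In $B_\varphi$, each $c\in W$ requires all $v_j$ with $j\le\varphi(c)$. In $T_\varphi$, each $v_j$ requires all $c\in W$ with $\varphi(c)<j$. A set defends a link iff it contains all links which that link requires.

In $B_\varphi\oplus T_\varphi$ the requirements are acyclic, as is seen by ranking $v_j$ at $j$ and $c\in W$ at $\varphi(c)+\frac12$. So all links enter the grounded extension. They attack all other assumptions, so the grounded extension is $W\cup V$.

If $\varphi(c)>\psi(c)$, then $c$ and $v_{\varphi(c)}$ require each other in $B_\varphi\oplus T_\psi$. Neither enters the iteration of $\Gamma$ from $\emptyset$, so $W\cup V$ is not grounded. Observation~\ref{obs:fool} gives $(k+1)^n$ messages. Exchanging the roles of the parts gives $(n+1)^k$. The cost is thus at least $\max(n,k)\log_2(\ell+1)\ge\frac m2\log_2(\ell+1)$.
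\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}, item 4, lower bound for $k=0$]
Take $c_0$, $Q$, $B_X$ and $T_Y$ as in Section~\ref{sec:cost}. The bottom now has no inputs and the top has no outputs. Add to $B_X$ one more selector $s_*$, for the valuation that is $\vf$ on $c_0$ and $\vu$ elsewhere. Add to $T_Y$ an assumption $z$ that is attacked by itself, by $c_0^-$ and by all selectors of the top. Property $(*)$ still holds.

The set $E=\{s_*,c_0^-\}$ is admissible. Its range consists of $c_0$, $c_0^-$, $z$ and all selectors. We show that $E$ is semi-stable iff $X\cap Y=\emptyset$.

If $q\in X\cap Y$, then $F_q$ is admissible as before. Its range contains the range of $E$, and also $y_{c_0}$. So $E$ is not semi-stable.

Conversely, let $F$ be admissible with a strictly larger range than $E$. Then $F$ attacks $z$, so it contains $c_0^-$ or a selector of the top. Suppose that $c_0^-\in F$. Then $c_0\in F^+$, and $(*)$ gives $s_*\in F$. By $(*)$ again, $F$ contains no link and no $c^-$ other than $c_0^-$. By conflict-freeness, it contains no further selector, no blocker, and not $z$. Thus $F=E$, a contradiction.

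So $F$ contains some $s'_r$ with $r\in Y$, and hence $c_0$. By $(*)$, it contains some $s_q$ with $q\in X$. As before, the defence of $s'_r$ gives $q\preceq r$. Therefore $q=r\in X\cap Y$.

Observation~\ref{obs:fool}, applied to $E$ in the frameworks $B_X\oplus T_{Q\setminus X}$, gives at least $2^{|Q|}$ messages.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonflat}]
Let $W$ consist of non-assumptions, and let $Q$ be the family of its subsets of size $\lfloor n/2\rfloor$. For $X\subseteq Q$, the bottom $B_X$ has the assumptions $z$ and $s_q$ for $q\in X$. Its rules are
\[
\contrary z\gets{},\qquad \contrary{s_q}\gets s_q,\qquad c\gets s_q\ \ (c\in q),\qquad z\gets s_q,s_r\ \ (q\ne r).
\]
For $Y\subseteq Q$, the top $T_Y$ has one assumption $a$ and, for each $r\in Y$, a rule with head $\contrary a$ and body $r$. A further rule with body $W$ and a fresh head ensures that all members of $W$ are links.

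In $B_X\oplus T_Y$, only $\emptyset$ and $\{a\}$ are conflict-free. Both are closed and attack exactly $z$. Neither defends $z$ or any $s_q$, because the attackers $\emptyset$ and $\{s_q\}$ are closed and omit $z$.

A closed set without $z$ contains at most one $s_q$. It attacks $a$ iff it contains an $s_q$ with $q\in Y$, since all members of $Q$ have the same positive size. Hence, if $X\cap Y=\emptyset$, both conflict-free sets defend $a$. Then $\{a\}$ is the only complete extension, and it is also admissible, preferred and grounded. If $q\in X\cap Y$, then $\{a\}$ does not attack its closed attacker $\{s_q\}$ and is not admissible.

Observation~\ref{obs:fool}, applied to $\{a\}$ in the frameworks $B_X\oplus T_{Q\setminus X}$, gives at least $2^{|Q|}$ messages.
\end{proof}

\end{document}
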